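# The Price of an Unknown Drift for Diffusion Coefficient Estimation in SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for estimating a diffusion coefficient from $n$ observations with step $\Delta$ usually carry a remainder $\Delta^2$, and are used under the condition $n\Delta^2\to0$. This paper determines when a restriction on $\Delta$ is really needed. The model is a stochastic differential equation in dimension $d\ge2$, with a constant diffusion coefficient and an unknown periodic drift of Hölder smoothness $\beta\ge0$. We prove that root-$n$ estimation is possible if and only if $\Delta=O(n^{-\rho})$, where $\rho=\min\{(d-4\beta)_+,4\}/(8\beta+8)$. For $d\le4\beta+4$, the minimax quadratic risk is of order $n^{-1}+(\Delta/n)^{8(\beta+1)/(4\beta+8+d)}$, for all $\Delta$ below a fixed constant. The obstruction comes from small vortices, which increase the apparent diffusivity while remaining undetectable.

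*2020 Mathematics Subject Classification.* 62M05; 62C20; 60J60; 35B27.

*Key words and phrases.* Diffusion processes; minimax rates; nuisance drift; homogenization.

## 1. Introduction

Let $X$ solve the stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\sigma\,dW_t \tag{1}$$

in $\mathbb R^d$, $d\ge2$. The constant $\sigma>0$ and the periodic drift $b$ are unknown. The aim is to estimate $\sigma^2$ from $(X_{k\Delta})_{0\le k\le n}$, and to measure what is lost by not knowing $b$.

Most estimators are built on squared increments, which are biased. The bias leaves a term $\Delta^2$ in the risk bounds of Comte et al. [7] and Huang [14] for scalar diffusions, and in the multidimensional bounds of Gloter and Yoshida [11]. Huang's paper, the starting point of this work, absorbs that term by assuming $n\Delta^2\to0$. The same condition appears in Florens-Zmirou [10] and in Hoffmann and Ray [13].

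Larger steps can be handled when the model has more structure. Kessler [15] allows $n\Delta^p\to0$, for any $p$, in smooth parametric models. Spectral methods treat scalar diffusions at a fixed step (Gobet et al. [12], Chorowski [6]). Nickl [16] treats a fixed step in higher dimensions when the drift is determined by the diffusivity. These results do not say whether a restriction on $\Delta$ is necessary when the drift is a free nuisance parameter. To our knowledge, no lower bound of this kind was available.

Put

$$\alpha=\beta+1,\qquad d_*=d\wedge4\alpha,\qquad \delta=\Big(\frac\Delta n\Big)^{\frac{4\alpha}{4\alpha+4+d_*}},\qquad \rho=\frac{(d_*-4\beta)_+}{8\alpha}. \tag{2}$$

The paper has three main results.

- In every dimension $d\ge2$, the minimax quadratic risk is at least of order $n^{-1}+\delta^2$.
- This bound is attained, with no logarithmic loss, when $d\le4\alpha$. This covers $d=2,3,4$ for every smoothness, including bounded measurable drifts.
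- For all $d\ge2$ and $\beta\ge0$, root-$n$ estimation is possible exactly when $\Delta=O(n^{-\rho})$. For bounded drifts, the condition $n\Delta^2=O(1)$ is therefore necessary if and only if $d\ge4$.

The rate has a simple heuristic explanation. An incompressible flow with eddies of size $\ell\le\sqrt\Delta$ and speed $\ell^\beta$ adds about $\ell^{2\alpha}$ to the apparent diffusivity. Its other effect on the data is to displace the observed positions by about $\ell^{\alpha+1}$. If the eddies have random signs, this displacement cannot be detected while $n^2\ell^d(\ell^{\alpha+1}/\sqrt\Delta)^4$ is small.

Eddy diffusivity is classical [3], and its effect on quadratic variation estimators was studied by Cotter and Pavliotis [8]. Our lower bound shows that no estimator can avoid it. The proof uses resolvent estimates in the spirit of Birman and Suslina [5], and the exponential weights of Davies [9]. The upper bound adapts the second-order corrections of Bickel and Ritov [4] and Robins et al. [17] to a functional that is defined only implicitly, through a parabolic equation.

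**Organization of the paper.** Section 2 sets out the model and the function spaces. Section 3 defines the estimators and states the results. Section 4 gives examples and lists what remains open. The proofs are in Section 5.

**Notations.** Throughout, $\theta=\sigma^2/2$, $\tau=\sqrt\Delta$, $T=n\Delta$ and $\xi_k=X_{(k+1)\Delta}-X_{k\Delta}$. The Laplacian is $\nabla^2$, and $g_t$ is the $N(0,2tI)$ density. Periodic functions are identified with functions on $\mathbb T=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb T)$. Scalar operators act on vector fields componentwise. The constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,B,\theta_-,\theta_+$.

## 2. Framework and assumptions

### 2.1. Model assumptions

Fix $B>0$ and $0<\theta_-<\theta_+$. For integer $\beta$, the Hölder space $C^\beta$ means $W^{\beta,\infty}$. Thus $\beta=0$ corresponds to bounded measurable drifts and $\beta=1$ to Lipschitz drifts.

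**Assumption 1.** *The pair $\gamma=(\theta,b)$ belongs to the set $\mathcal P$ of pairs with $\theta\in[\theta_-,\theta_+]$, $b$ $\mathbb Z^d$-periodic and $\|b\|_{C^\beta}\le B$.*

Let $L=\theta\nabla^2+b\cdot\nabla$ and $P_t=e^{tL}$. For $t\le1$ the transition density has two-sided Gaussian bounds, uniformly over $\mathcal P$ (Aronson [2]). Hence $X$ modulo $\mathbb Z^d$ has a unique invariant density $\pi\asymp1$. Its law at time $t$ converges to $\pi$ exponentially fast in total variation, uniformly in the starting point.

**Assumption 2.** *$X_0$ has density $\pi$ on $[0,1)^d$ and is independent of $W$.*

Let $\mathsf P$ be the orthogonal projection onto divergence-free fields, constants included. It is bounded on $L^p$ for $1<p<\infty$. Put

$$a=\theta\pi,\qquad J=\pi b-\nabla a,\qquad b^*=(\nabla a-J)/\pi .$$

Invariance of $\pi$ means that $\operatorname{div}J=0$, that is, $\nabla a=(I-\mathsf P)(\pi b)$. So $\nabla\pi$, $J$ and $b^*$ are bounded in every $L^p$ with $p<\infty$. Moreover

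$$\pi L=\operatorname{div}(a\nabla\,\cdot)+J\cdot\nabla, \tag{3}$$

and the adjoint of $L$ in $L^2(\pi)$ is $L^*=\theta\nabla^2+b^*\cdot\nabla$.

For periodic $f$, Itô's product rule applied to $X_u-X_0$ and the martingale $P_{t-u}f(X_u)$ gives
$$\mathbb E[(X_t-X_0)f(X_t)]=\int_0^t\!\!\int_{\mathbb T}(J-\nabla a)\,P_uf\;du.$$
This holds for smooth $f$, and then for bounded $f$ by approximation. Since $\frac{d}{dt}\mathbb E|X_t-X_0|^2=2d\theta+2\mathbb E[(X_t-X_0)\cdot b(X_t)]$, we obtain

$$\frac{\mathbb E|X_t-X_0|^2}{2d\,t}=\theta-\frac1d\int_0^t\Big(1-\frac ut\Big)\mathcal C(u)\,du,\qquad \mathcal C(u)=\int_{\mathbb T}(\nabla a-J)\cdot P_ub. \tag{4}$$

### 2.2. Approximation spaces

Let $\Lambda=(\Delta^{-1}-\nabla^2)^{1/2}$, and equip $W^{s,p}(\mathbb T)$ with the norm $\|f\|_{s,p}=\|\Lambda^sf\|_p$. By Mikhlin's multiplier theorem,
$$\|f\|_{s+1,p}\asymp\|\nabla f\|_{s,p}+\tau^{-1}\|f\|_{s,p}$$
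uniformly in $\tau\le1$. Standard facts on periodic function spaces can be found in [18].

A *triple* $x=(x_1,x_2,x_3)$ consists of two functions and a vector field. Its norms are

$$\begin{aligned}|x|_{s,p}&=\|x_1\|_{s,p}+\|x_2\|_{s,p}+\|x_3\|_{s+1,p},\\ [x]_{s,p}&=\|\nabla x_1\|_{s-1,p}+\|\nabla x_2\|_{s-1,p}+\|x_3\|_{s+1,p}+\tau^{1/2}|x|_{s,p}.\end{aligned}$$

Thus $\tau^{1/2}|x|_{s,p}\le[x]_{s,p}\lesssim|x|_{s,p}$. The second norm discounts the low frequencies of $x_1$ and $x_2$. This is needed because the low frequencies of $\pi$ are estimated only at rate $T^{-1/2}$.

Let $(\varphi_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis, and let $\Pi_K$ be the projection onto the frequencies $|k|_\infty\le K$. These projections are uniformly bounded on each $L^p$, $1<p<\infty$. Let $A_\kappa$ be the Fourier multiplier $\phi(\kappa k)$, where $\phi$ is a fixed even, smooth, compactly supported function equal to $1$ near $0$.

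### 2.3. Asymptotic framework

**Assumption 3.** *$0<\Delta\le\Delta_0$, where $\Delta_0=\Delta_0(d,\beta,B,\theta_\pm)\le1$ is a sufficiently small constant.*

The step may stay fixed, and $T$ need not be large. The minimax risk is

$$\mathcal R(n,\Delta)=\inf_{\theta^\circ}\ \sup_{\gamma\in\mathcal P}\ \mathbb E_\gamma(\theta^\circ-\theta)^2,$$

where $\theta^\circ$ ranges over measurable functions of $(X_0,\dots,X_{n\Delta})\in(\mathbb R^d)^{n+1}$.

## 3. Estimation of the diffusion coefficient

### 3.1. Extrapolated estimator for small steps

Let $r=2\lfloor\beta/2\rfloor+2$. Let $\bar v(i)$ be the average over $k$ of $|X_{(k+i)\Delta}-X_{k\Delta}|^2/(2d\,i\Delta)$. Richardson extrapolation gives

$$\bar\theta=\sum_{i=1}^{r+1}(-1)^{i-1}\binom{r+1}{i}\bar v(i),$$

with $\bar\theta=\theta_-$ if $n<2r+2$.

**Proposition 1.** *Under Assumptions 1–3, $\mathbb E(\bar\theta-\theta)^2\lesssim n^{-1}+\Delta^{2\alpha}$.*

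### 3.2. Second-order projection estimator

When $n\Delta^{2\alpha}>1$, the bias has to be estimated. Associate with $\gamma$ the triple

$$U(\gamma)=(v,\pi,m),\qquad v=\frac{\mathbb E|\xi_0|^2}{2d\Delta},\qquad m(x)=\mathbb E[\xi_0\mid X_0=x].$$

The next result says that $\theta$ is a smooth function of $U(\gamma)$, uniformly in $\Delta$. Hats denote quantities attached to $\hat\gamma$.

**Proposition 2.** *Under Assumptions 1–3, for each $\hat\gamma\in\mathcal P$ there are a linear form $\Phi_1$ and a symmetric bilinear form $\Phi_2$ on triples with constant first entry. They depend only on $\hat\gamma$ and $\Delta$, and satisfy*

$$\begin{gathered}|\Phi_1(x)|\lesssim|x_1|+\tau\|x_2\|_2+\|x_3\|_2,\\ |\Phi_2(x,x')|\lesssim[x]_{0,4}[x']_{0,2},\qquad|\Phi_2(x,(0,0,f))|\lesssim|x|_{1,4}\|f\|_2 .\end{gathered} \tag{5}$$

*For $\gamma\in\mathcal P$, put $y=U(\gamma)-U(\hat\gamma)$, $e=y_2y_3/\hat\pi$ and $\bar y=y+(0,0,e)$. Then*

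$$\big|\theta-\hat\theta-\Phi_1(\bar y)-\Phi_2(\bar y,\bar y)\big|\lesssim|y|_{0,8}[y]_{0,8}^2+\|e\|_{1,4}\big([y]_{0,8}+\|e\|_{1,4}\big). \tag{6}$$

Suppose now that $d\le4\alpha$ and $n\Delta^{2\alpha}\ge1$. Put $D=d\vee3$, and define $\kappa,\lambda,K$ by

$$\kappa^{2\beta+D}(\kappa\wedge\tau)^4=\frac\Delta n,\qquad\lambda=\kappa\wedge\tau,\qquad K=\delta^{-1/(2\alpha)}. \tag{7}$$

Write $A=A_\kappa$ and $\Pi=\Pi_K$. Take eleven blocks of $N=\lfloor n/22\rfloor$ consecutive indices $k$, separated by gaps of length $N$. Let $\operatorname{av}_i$ denote the average over block $i$, and let $\boldsymbol\delta_k$ be the point mass at $X_{k\Delta}$ on $\mathbb T$.

**Pilot estimator.** Let $\tilde v$, $\tilde\pi(x)$ and $\tilde M(x)$ be the coordinatewise medians, over $i\le9$, of
$$\operatorname{av}_i\frac{|\xi_k|^2}{2d\Delta},\qquad\operatorname{av}_i\,A\boldsymbol\delta_k(x),\qquad\operatorname{av}_i\,\xi_k\,A\boldsymbol\delta_k(x).$$
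Let $\hat\gamma$ minimize over $\mathcal P$, up to an additive error $1$, the contrast

$$Z(\gamma')=\sqrt n\,|v'-\tilde v|+\frac{\tau}{\kappa^\alpha\lambda}\|A\pi'-\tilde\pi\|_8+\frac1{\kappa^\beta\lambda^2}\|A(\pi'm')-\tilde M\|_8 .$$

The contrast depends continuously on finitely many real features of $\gamma'$. So $\hat\gamma$ can be chosen measurably from a fixed countable subset of $\mathcal P$.

**Correction.** For $i=10,11$, put

$$\hat y^{\,i}=\Big(\operatorname{av}_i\frac{|\xi_k|^2}{2d\Delta}-\hat v,\ \ \operatorname{av}_i\boldsymbol\delta_k-\hat\pi,\ \ \operatorname{av}_i\frac{\xi_k-\hat m(X_{k\Delta})}{\hat\pi(X_{k\Delta})}\boldsymbol\delta_k\Big).$$

For fixed $\hat\gamma$, its mean is $\bar y$. The estimator $\tilde\theta$ is the truncation to $[\theta_-,\theta_+]$ of

$$\hat\theta+\Phi_1(\hat y^{10})+\Phi_2\big(\Pi\hat y^{10},(2I-\Pi)\hat y^{11}\big). \tag{8}$$

By (5), the linear forms $\Phi_1$ and $\Phi_2(\Pi\hat y^{10},\cdot)$ have $L^2$ densities. They act on point masses by evaluation, which defines (8) almost surely.

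### 3.3. Risk bounds

**Theorem 3.1.** *Under Assumptions 1–3, if $2\le d\le4\alpha$ and $n\Delta^{2\alpha}\ge1$, then*
$$\mathbb E(\tilde\theta-\theta)^2\lesssim n^{-1}+\delta^2 .$$

**Theorem 3.2.** *Under Assumptions 1 and 2, for all $d\ge2$, $\beta\ge0$, $n\ge1$ and $\Delta\le1$,*
$$\mathcal R(n,\Delta)\gtrsim n^{-1}+\delta^2 .$$

**Corollary 3.3.** *Let Assumptions 1–3 hold, with $d\ge2$ and $\beta\ge0$.*

(i) *If $d\le4\beta+4$, then*
$$\mathcal R(n,\Delta)\asymp\frac1n+\Big(\frac\Delta n\Big)^{\frac{8(\beta+1)}{4\beta+8+d}} .$$

(ii) *In every dimension, $\mathcal R(n,\Delta_n)=O(1/n)$ if and only if $\Delta_n=O(n^{-\rho})$.*

(iii) *If $\rho>0$, then $\mathcal R(n,\Delta)\lesssim n^{-1}+\Delta^{1/\rho}$. The remainder $\Delta^{1/\rho}$ cannot be replaced by any function of $\Delta$ that is $o(\Delta^{1/\rho})$ as $\Delta\to0$.*

**Comparison to regression.** A rough mean also slows down variance estimation in regression; see [17], Shen et al. [19], and Aronow and Lopatto [1]. There the mean enters each observation directly. Here the path averages the drift between observations. The drift then affects the apparent variance through a stream function, which is one derivative smoother. It is visible through $m$, which is two derivatives smoother. This accounts for the exponents in (2).

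## 4. Examples

**Example 1: bounded measurable drift ($\beta=0$).**

| $d$ | order of $\mathcal R^{1/2}$ | root-$n$ rate if and only if |
|---|---|---|
| $2$ | $n^{-1/2}+(\Delta/n)^{2/5}$ | $n\Delta^4=O(1)$ |
| $3$ | $n^{-1/2}+(\Delta/n)^{4/11}$ | $n\Delta^{8/3}=O(1)$ |
| $4$ | $n^{-1/2}+(\Delta/n)^{1/3}$ | $n\Delta^2=O(1)$ |
| $\ge5$ | between the previous line and $n^{-1/2}+\Delta$ | $n\Delta^2=O(1)$ |

In the plane, at a small fixed step, even a constant $\sigma$ can be estimated only at rate $n^{-2/5}$.

**Example 2: Lipschitz drift ($\beta=1$).** For $2\le d\le4$, the root-$n$ rate holds for every $\Delta\le\Delta_0$. For $d=5,6,7$ the sharp condition is $n\Delta^{16/(d-4)}=O(1)$. For $d\ge8$ it is $n\Delta^4=O(1)$.

**Example 3: state-dependent coefficient.** Consider any class of periodic functions $\sigma^2(\cdot)$ that contains an interval of constants. Theorem 3.2 bounds its $L^2(\mathbb T)$ risk from below, because the integral of an estimator of the function estimates the constant. So if $\Delta=n^{-c}$ with $0\le c<\rho$, the regression rate $n^{-2s/(2s+d)}$ is unattainable for all sufficiently large smoothness $s$.

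**What remains open.** For $d>4\alpha$ we obtain the sharp threshold, but not the exact rate beyond it. The upper bounds require a constant $\sigma$, a periodic drift and known class parameters. Adaptation and efficient computation of $\tilde\theta$ are not addressed. The scalar case is not treated, since it has no nonconstant divergence-free drift.

## 5. Proofs

Fix $q=9d$. Unless stated otherwise, $p\in[8/7,8]$, $s\in\{-1,0,1\}$ and $\{p_1,p_2\}=\{2,4\}$.

### 5.1. Preliminary lemmas

Since $d/q<1/2$, Sobolev embedding gives $\|fu\|_p\lesssim\tau^{1/2}\|f\|_q\|u\|_{1,p}$ and $\|f\|_\infty\lesssim\tau^{1/2}\|f\|_{1,q}$. The Leibniz rule, Hölder's inequality and duality then give

$$\|fu\|_{s,p}\lesssim\big(\|f\|_\infty+\tau^{1/2}\|\nabla f\|_q\big)\|u\|_{s,p},\qquad\|fu\|_{-1,4/3}\lesssim\tau\|f\|_{s,p_1}\|u\|_{-s,p_2}. \tag{9}$$

Let $\Gamma$ be the boundary of the sector $\{|z|\ge1,\ |\arg z|\le120^\circ\}$. Let $\oint$ be the integral over $\Gamma$, normalized by $\oint e^zz^{-1}dz=1$. Define

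$$G_z=(z/\Delta-L)^{-1}\pi^{-1},\qquad\chi_z=G_z(\nabla a+J),\qquad S=\oint\frac{e^z}zG_z\,dz=\Big(\int_0^\Delta P_t\,dt\Big)\pi^{-1}.$$

Laplace inversion and (4) give

$$m=\oint\frac{e^z}z\chi_z\,dz,\qquad\theta=v+\frac1d\oint\frac{e^z}{z^2}\int_{\mathbb T}(\nabla a-J)\cdot\chi_z\;dz. \tag{10}$$

The index $z$ is omitted from now on. Bounds on objects indexed by $z$ may contain a fixed power of $|z|$. This is harmless, because $|e^z|=e^{-|z|/2}$ on the rays of $\Gamma$.

Let $\mathcal E$ be $W^{\beta,q}$ with its usual norm if $\beta$ is an integer, and $B^\beta_{q,\infty}$ otherwise.

**Lemma 5.1.** (i) *The operators $G,S:W^{s-1,p}\to W^{s+1,p}$ and $S^{-1}:W^{s+1,p}\to W^{s-1,p}$ have norms $\lesssim1$.*

(ii) *$\|\chi\|_{2,q}+\|\Lambda^2m\|_{\mathcal E}+\|\nabla\pi\|_{\mathcal E}+\|b^*\|_{\mathcal E}\lesssim1$.*

*Proof.* (i) By Mikhlin's theorem, $(z/\Delta-\theta\nabla^2)^{-1}:L^p\to W^{2,p}$ is bounded uniformly on the sector. Both $b\cdot\nabla$ and $b^*\cdot\nabla$ map $W^{2,p}$ to $L^p$ with norm $O(\tau^{1/2})$. By Neumann series, the resolvents of $L$ and $L^*$ exist on the sector, and differ from the free resolvent by $O(\tau^{1/2})$ as maps $L^p\to W^{2,p}$.

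The operator $\Lambda^2\int_0^\Delta e^{t\theta\nabla^2}dt$ equals $F(-\Delta\nabla^2)$, where $F(u)=(1+u)(1-e^{-\theta u})/(\theta u)$. Both $F$ and $1/F$ satisfy Mikhlin's condition. For small $\Delta_0$, this proves the case $s=1$. It also proves that case for the transposes, which are the same operators with $L^*$ in place of $L$. Duality gives $s=-1$, and complex interpolation gives $s=0$.

(ii) Functions in $C^\beta$ are pointwise multipliers of $\mathcal E$. Hence $b\cdot\nabla(z/\Delta-\theta\nabla^2)^{-1}$ has norm $O(\tau)$ on $\mathcal E$, and the Neumann series gives $\|\Lambda^2\chi\|_{\mathcal E}\lesssim1$. The bounds on $\chi$ and $m$ follow. Iterating the identity $\theta\nabla\pi=(I-\mathsf P)(\pi b)$ bounds $\nabla\pi$ in $\mathcal E$. Then $1/\pi$ is bounded in $C^\beta$, which bounds $b^*=2\theta\nabla\pi/\pi-b$. ∎

By (ii), for $0<\kappa\le1$ and $s=0,1$,

$$\|(I-A_\kappa)\nabla^s\pi\|_q\lesssim\kappa^{\alpha-s},\qquad\|(I-A_\kappa)m\|_{s,q}\lesssim\kappa^\beta(\kappa\wedge\tau)^{2-s}. \tag{11}$$

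The same bounds hold with $\Pi_{1/\kappa}$ in place of $A_\kappa$. Also $\|m\|_\infty\lesssim\Delta$, $\|\nabla m\|_\infty\lesssim1$ and $\|\pi\|_{C^{1/2}}\lesssim1$.

**Lemma 5.2.** *For $w\in L^2(\mathbb T)$, the variance of $N^{-1}\sum_{k=1}^Nw(X_{k\Delta})$ is $\lesssim\|w\|_2^2/(N\Delta)$. If $N\Delta\ge1$, it is also*
$$\lesssim N^{-1}\big(\|w\|_2^2+\Delta^{-1}\|w\|_{H^{-1}}^2\big),$$
*where $H^{-1}$ carries its usual, unscaled norm.*

*Proof.* By (3), $\frac d{dt}\|P_tf\|_{L^2(\pi)}^2=-2\theta\|\nabla P_tf\|^2_{L^2(\pi)}$. Poincaré's inequality gives exponential decay of correlations, and hence the first bound.

Put $\bar w=w-\int w\pi$, $f=\sum_{j\ge0}P_{j\Delta}\bar w$ and $V=\|f\|_{L^2(\pi)}^2-\|P_\Delta f\|_{L^2(\pi)}^2$. Since $b$ is bounded, integration by parts gives $\frac d{dt}\|\nabla P_tf\|_2^2\le C\|\nabla P_tf\|_2^2$. The energy identity therefore gives $V\gtrsim\Delta\|\nabla P_\Delta f\|_2^2$.

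Next, $f=\bar w+P_\Delta f$, and $\pi$ is a multiplier of $H^1$. So
$$V=\|\bar w\|_{L^2(\pi)}^2+2\int w\,\pi P_\Delta f\lesssim\|w\|_2^2+\|w\|_{H^{-1}}\sqrt{V/\Delta}.$$
Thus $V\lesssim\|w\|_2^2+\Delta^{-1}\|w\|^2_{H^{-1}}$.

Finally, $\sum_k\bar w(X_{k\Delta})$ is the sum of the martingale differences $f(X_{k\Delta})-P_\Delta f(X_{(k-1)\Delta})$, each of variance $V$, and of $P_\Delta f(X_0)-P_\Delta f(X_{N\Delta})$. The last term has variance $\lesssim V/\Delta\le NV$. ∎

### 5.2. Proof of Proposition 1

**Step 1. Variance.** Each summand of $\bar v(i)$ has a bounded second moment. Its conditional mean given $X_{k\Delta}$ is $\theta+O(\tau)$, because $|X_t-X_0-\sigma W_t|\lesssim t$. After conditional centering, the summands split into $i$ martingale difference sequences, which contribute $O(1/n)$. By Lemma 5.2, the conditional means contribute $O(\tau^2/T)=O(1/n)$.

**Step 2. Bias.** We claim that, on $[0,(r+1)\Delta]$, the function $\mathcal C$ is within $O(\Delta^\beta)$ of a polynomial of degree less than $r$. For $\beta=0$, the zero polynomial works.

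Let $\beta>0$ and $j=r/2$, so that $2j-2\le\beta<2j$. The fields $b$ and $b^*$ are bounded in $W^{2j-2,q}$. Hence $L^j$ and $L^{*j}$ are bounded from $H^{2j}$ to $L^2$. Both semigroups are analytic, so $L^jP_t$ and $L^{*j}P_t^*$ have norms $\lesssim t^{-j}$ on $L^2$.

For $f\in\{b,b^*\}$, the part $(I-A_{\sqrt t})f$ has $L^2$ norm $\lesssim t^{\beta/2}$, and $A_{\sqrt t}f$ has $H^{2j}$ norm $\lesssim t^{\beta/2-j}$. Therefore
$$|\mathcal C^{(r)}(t)|=\big|\langle L^{*j}P^*_{t/2}b^*,L^jP_{t/2}b\rangle_{L^2(\pi)}\big|\lesssim t^{\beta-r}.$$
Taylor's formula at $\Delta$, of degree $r-1$, then has remainder $\lesssim\int_0^{(r+1)\Delta}u^{\beta-1}du\lesssim\Delta^\beta$. This proves the claim.

So the right side of (4) is within $O(\Delta^\alpha)$ of a polynomial in $t$ of degree at most $r$, with value $\theta$ at $0$. The weights in $\bar\theta$ recover that value exactly. ∎

### 5.3. Proof of Proposition 2

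**Step 1. Operators attached to $\hat\gamma$.** For a triple $h$ with $\operatorname{div}h_3=0$, put
$$\mathcal N(h)w=\operatorname{div}(h_1\nabla w)-(z/\Delta)h_2w+(\Lambda^2h_3)\cdot\nabla w .$$
Since $h_3$ is divergence-free,
$$(\Lambda^2h_3)\cdot\nabla w=\Delta^{-1}h_3\cdot\nabla w+\sum_{i,j}\partial_i\big((\partial_jh_{3,i}-\partial_ih_{3,j})\partial_jw\big).$$
So $\mathcal N(h)w$ is a sum of terms $\partial(f\,\partial'w)$, where $\partial,\partial'\in\{\partial_1,\dots,\partial_d,\tau^{-1}\}$ and $\|f\|_{s,p}\lesssim|z|\,|h|_{s,p}$. By (9), Hölder's inequality and Lemma 5.1(ii),

$$\begin{gathered}\|\mathcal N(h)\chi\|_{s-1,p}\lesssim\tau^{1/2}|h|_{s,p},\qquad\|\mathcal N(h)w\|_{-1,4}\lesssim|h|_{0,8}\|w\|_{1,8},\\ \|\mathcal N(h)w\|_{-2,4/3}\lesssim\tau|h|_{s,p_1}\|w\|_{1-s,p_2}.\end{gathered} \tag{12}$$

In the first bound, $\chi$ may come from any model in $\mathcal P$.

For a family of vector fields $w=(w_z)$ and a real number $t$, define

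$$\begin{aligned}
u(h)&=\hat G\big(\nabla h_1+\Lambda^2h_3+\mathcal N(h)\hat\chi\big),\\
\jmath(h;w)&=-\Lambda^{-2}\mathsf P\hat S^{-1}\oint\frac{e^z}z\hat G\mathcal N(h)w\,dz,\\
R_1(h)&=\frac1d\oint\frac{e^z}{z^2}\int_{\mathbb T}\Big\{(\nabla h_1-\Lambda^2h_3)\cdot\hat\chi+(\nabla\hat a-\hat J)\cdot u(h)\Big\}\,dz,\\
R_2(h;w)&=\frac1d\oint\frac{e^z}{z^2}\int_{\mathbb T}\Big\{(\nabla h_1-\Lambda^2h_3)\cdot w+(\nabla\hat a-\hat J)\cdot\hat G\mathcal N(h)w\Big\}\,dz,
\end{aligned}$$

and the triples

$$\begin{gathered}Eh=\big(R_1(h)\hat\pi,\ 0,\ \jmath(h;\hat\chi)\big),\qquad\mathcal B(h;w,t)=\big(R_2(h;w)\hat\pi+th_2,\ 0,\ \jmath(h;w)\big),\\ Yx=\big(x_1\hat\pi+\hat\theta x_2,\ x_2,\ \Lambda^{-2}\mathsf P\hat S^{-1}x_3\big).\end{gathered}$$

We have $\|\hat\pi\|_{s,p}\lesssim\tau^{-s}$ and $\|\nabla\hat\pi\|_{s-1,p}\lesssim\tau^{1-s}$. Together with Lemma 5.1 and (12), this gives

$$\|u(h)\|_{s+1,p}\lesssim[h]_{s,p},\qquad|R_1(h)|\lesssim|h|_{-1,p},\qquad|Eh|_{s,p}\lesssim\tau^{1/2}|h|_{s,p}, \tag{13}$$

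$$|R_2(h;w)|+|\mathcal B(h;w,t)|_{-1,4/3}\lesssim[h]_{s,p_1}\big(\|w\|_{1-s,p_2}+\tau^{1/2+s}|t|\big). \tag{14}$$

For small $\Delta_0$, the operator $(I-E)^{-1}$ is bounded for $|\cdot|_{s,p}$. Since it equals $I+E(I-E)^{-1}$, it is also bounded for $[\cdot]_{s,p}$. On triples with constant first entry, $Y$ is bounded for both norms. Hence so is $\Xi=(I-E)^{-1}Y$.

**Step 2. Exact equations.** Now take
$$h=\big(a-\hat a,\ \pi-\hat\pi,\ \Lambda^{-2}(J-\hat J)\big),\qquad w=\chi-\hat\chi,\qquad t=\theta-\hat\theta=\int_{\mathbb T}h_1 .$$
Subtracting the equations for $\chi$ and $\hat\chi$, written with (3), gives

$$w=\hat G\big(\nabla h_1+\Lambda^2h_3+\mathcal N(h)\chi\big)=u(h)+\hat G\mathcal N(h)w. \tag{15}$$

Integrate (15) against $e^z/z$, and apply $\Lambda^{-2}\mathsf P\hat S^{-1}$. Since $\mathsf P$ annihilates gradients, this gives the first identity below. The second follows from (10) and (15), and the third from $a=\theta\pi$:

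$$h_3=(Yy)_3+\jmath(h;\chi),\qquad t=y_1+R_1(h)+R_2(h;w),\qquad h_1=\hat\theta y_2+t\pi. \tag{16}$$

With $h_2=y_2$, these identities give $h=Yy+Eh+\mathcal B(h;w,t)$. Consequently

$$h=\Xi y+(I-E)^{-1}\mathcal B(h;w,t),\qquad t=\Phi_1(y)+\mathcal Q(h;w,t), \tag{17}$$

where
$$\Phi_1(x)=x_1+R_1(\Xi x),\qquad\mathcal Q(h;w,t)=R_2(h;w)+R_1\big((I-E)^{-1}\mathcal B(h;w,t)\big).$$
By (13), $|\Phi_1(x)-x_1|\lesssim|x|_{-1,4/3}$, which implies the first bound in (5). The form $\mathcal Q$ is bilinear in $h$ and $(w,t)$, and satisfies the bound (14).

**Step 3. Stability.** In this step and the next, unindexed norms of triples have indices $(0,8)$. By (15) and (12), $\|w\|_{1,8}\lesssim[h]$. By (10),
$$|t-y_1|\lesssim[h]\,\|\chi\|_{1,8}+\|w\|_8\lesssim\tau|h|.$$
Also $\|\jmath(h;\chi)\|_{1,8}\lesssim\tau^{1/2}|h|$. So, by (16), $h$ is within $O(\tau^{1/2}|h|)$ of $(y_1\pi+\hat\theta y_2,\,y_2,\,(Yy)_3)$ in the norm $|\cdot|$. For small $\Delta_0$ it follows that
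$$|h|\lesssim|y|,\qquad[h]\lesssim[y]+\tau^{1/2}|h|\lesssim[y].$$

**Step 4. The quadratic term.** Define
$$Q(x,x')=\mathcal Q\Big(\Xi x;\ u(\Xi x'),\ \int_{\mathbb T}(\Xi x')_1\Big).$$
Since $|\int f|\le\tau^{-s}\|f\|_{-s,p}$, the bounds (13) and (14) give

$$|Q(x,x')|\lesssim[x]_{s,p_1}[x']_{-s,p_2}. \tag{18}$$

The second bound in (12), together with (14) and $|t|\le|h|$, gives $[\mathcal B(h;w,t)]_{0,4}\lesssim|h|[h]$. Hence, by (17) and (15),
$$[h-\Xi y]_{0,4}+\|w-u(\Xi y)\|_{1,4}+\tau^{1/2}\Big|t-\int_{\mathbb T}(\Xi y)_1\Big|\lesssim|y|[y].$$
By bilinearity of $\mathcal Q$,
$$t=\Phi_1(y)+Q(y,y)+O\big(|y|[y]^2\big).$$

**Step 5. From $y$ to $\bar y$.** Put $Q'(x,x')=-\Phi_1(0,0,x_2x_3'/\hat\pi)$. Then $\Phi_1(y)=\Phi_1(\bar y)+Q'(y,y)$ and $|Q'(x,x')|\lesssim\|x_2\|_{p_1}\|x_3'\|_{p_2}$.

Let $\Phi_2$ be the symmetrization of $Q+Q'$. The bound on $Q'$ and (18) give the last two bounds in (5), using $s=0$ for one and $s=\pm1$ for the other. Replacing $\Phi_2(y,y)$ by $\Phi_2(\bar y,\bar y)$ costs at most the last term of (6). ∎

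### 5.4. Proof of Theorem 3.1

The hypotheses imply $T\ge\sqrt n\ge1/\Delta_0$ and $K\ge1/\tau$. They also imply $\kappa\le\max(\tau,T^{-1/(6\alpha-2)})$, so $\kappa$ is small when $\Delta_0$ is.

The joint law of the eleven blocks of pairs $(X_{k\Delta}\bmod\mathbb Z^d,\xi_k)$ is within $Ce^{-cT}\lesssim1/n$ of the product of its marginals, in total variation. The loss is bounded, so we may treat the blocks as independent.

**Step 1. The pilot.** The kernel of $A$ has squared $L^2$ norm $\lesssim\kappa^{-D}$ and squared $H^{-1}$ norm $\lesssim\kappa^{2-D}$. The three block averages that define the pilot have means $v$, $A\pi(x)$ and $A(\pi m)(x)$. By Section 5.2, Lemma 5.2 and (7), their variances are bounded by constants times
$$\frac1n,\qquad\frac{\kappa^{-D}}n\Big(1+\frac{\kappa^2}\Delta\Big)\asymp\Big(\frac{\kappa^\alpha\lambda}\tau\Big)^2,\qquad\frac{\Delta\kappa^{-D}}n=(\kappa^\beta\lambda^2)^2 .$$
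For the third, write $\xi_k$ as $m(X_{k\Delta})$ plus a martingale difference of conditional variance $O(\Delta)$. Then apply the first bound of Lemma 5.2, with $\|m\|_\infty\lesssim\Delta$.

The median of nine independent copies lies more than $u$ standard deviations from their mean with probability at most $\binom95u^{-10}$. By Fubini's theorem, $Z:=1+Z(\gamma)$ therefore satisfies $\mathbb EZ^8\lesssim1$.

The definition of $\hat\gamma$, Bernstein's inequality for trigonometric polynomials, and (11) give
$$|y_1|+\|y_2\|_8\lesssim Z\kappa^\alpha,\qquad\|\nabla y_2\|_8\lesssim Z\kappa^\beta .$$
To bound $y_3$, write $[A,f]u=A(fu)-fAu$, and use the identity
$$\pi Ay_3=A(\pi m-\hat\pi\hat m)-\hat m\,Ay_2-[A,\hat m]y_2-[A,\pi]y_3 .$$
On $L^8$, the two commutators have norms $\lesssim\Delta\wedge\kappa$ and $\lesssim\kappa^{1/2}$ respectively. Since $\kappa\tau\le\lambda$ and $\kappa(\Delta\wedge\kappa)\le\lambda^2$, the first three terms on the right are $O(Z\kappa^\beta\lambda^2)$. Adding the tail bound (11) and absorbing $\kappa^{1/2}\|y_3\|_8$ yields
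$$\|y_3\|_8\lesssim Z\kappa^\beta\lambda^2,\qquad\text{and then}\qquad\|y_3\|_{1,8}\lesssim Z\kappa^\beta\lambda.$$

Also $\|\nabla y_2\|_{-1,8}\lesssim\min(\|y_2\|_8,\tau\|\nabla y_2\|_8)$, and $\|e\|_{1,4}\lesssim\|y_2\|_8\|y_3\|_{1,8}+\|\nabla y_2\|_8\|y_3\|_8$. Altogether,

$$|y|_{0,8}\lesssim Z\kappa^\alpha,\qquad[y]_{0,8}\lesssim Z(\kappa^\beta\lambda+\tau^{1/2}\kappa^\alpha),\qquad\|e\|_{1,4}\lesssim Z^2\kappa^{\alpha+\beta}\lambda. \tag{19}$$

**Step 2. Conditional bias.** Given the first nine blocks, the mean of (8) is
$$\hat\theta+\Phi_1(\bar y)+\Phi_2(\bar y,\bar y)-\Phi_2\big((I-\Pi)\bar y,(I-\Pi)\bar y\big).$$
By (5) and (11), the last term is $O(K^{-2\alpha}+\|e\|_{1,4}^2)$. By (6) and (19), the bias is therefore $\lesssim\delta+Z^4\mathfrak r$, where
$$\mathfrak r=\kappa^\alpha(\kappa^{2\beta}\lambda^2+\tau\kappa^{2\alpha}).$$

- If $\kappa\le\tau$, then $\mathfrak r\lesssim\kappa^{3\alpha}=(\Delta/n)^{3\alpha/(2\alpha+2+D)}\le\delta$, because $4D\le4\alpha+4+3d$.
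- If $\kappa>\tau$, then $\kappa^{2\alpha-2+D}=1/T$. Since $D\le4\alpha$, this gives $\kappa^{3\alpha-1}\le T^{-1/2}$. Hence $\mathfrak r=\kappa^{3\alpha-1}(\tau^2/\kappa+\tau\kappa)\le2n^{-1/2}$.

In both cases $\mathfrak r\lesssim n^{-1/2}+\delta$.

**Step 3. Covariance of the noise.** Put $\zeta^i=\hat y^{\,i}-\bar y$. Let $(f_\iota)$ be the family of triples
$$n^{-1/2}(1,0,0),\qquad n^{-1/2}\Big(1+\frac1{\Delta(1+|k|^2)}\Big)^{1/2}(0,\varphi_k,0),\qquad\Big(\frac\Delta n\Big)^{1/2}(0,0,\varphi_k\mathbf e_j),$$
called of the first, second and third type. Here $(\mathbf e_j)$ is the canonical basis of $\mathbb R^d$. For every linear form $F$ with $L^2$ densities,

$$\mathbb E\big[F(\zeta^i)^2\mid\hat\gamma\big]\lesssim\sum_\iota F(f_\iota)^2. \tag{20}$$

For the first two entries of $\zeta^i$, this follows from Section 5.2 and Lemma 5.2. For the third, use the martingale decomposition of Step 1 and $\|y_3\|_\infty\lesssim\Delta$. By (5) and (20), $\Phi_1(\zeta^{10})$ has variance $O(1/n)$.

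Put $\nu_\iota=[f_\iota]_{0,2}\asymp[f_\iota]_{0,4}$ and $\nu^2=K^2\Delta/n$. Then $\nu^2\ge1/n$ and $K^d\nu^4=\delta^2$. Let $\mathcal I$ be the set of indices $\iota$ with $\Pi f_\iota=f_\iota$. A direct computation gives:

- $\nu_\iota^2\lesssim1/n$ for the first type;
- $\nu_\iota^2\lesssim n^{-1}\big(1+\tau^{-1}(1+|k|^2)^{-1}\big)$ for the second type;
- $\nu_\iota^2\lesssim\nu^2$ for the third type, when $\iota\in\mathcal I$.

The $f_\iota$ are orthogonal for a Hilbert norm equivalent to $[\cdot]_{0,2}$. So (5) and Bessel's inequality give

$$\sum_\iota\frac{\Phi_2(x,f_\iota)^2}{\nu_\iota^2}\lesssim[x]_{0,4}^2,\qquad\sum_{\text{third type}}\Phi_2(x,f_\iota)^2\lesssim\frac\Delta n|x|_{1,4}^2. \tag{21}$$

If $x=\Pi x$, the last bound is $\lesssim\nu^2|x|_{0,4}^2$. The proof of (5) in fact gives $|\Phi_2(x,(0,0,f))|\lesssim[x]_{1,4}\|f\|_2$; see (18) and Step 5 of Section 5.3. For $x=\Pi x$, the second sum in (21) is therefore also $\lesssim\nu^2[x]_{0,4}^2$.

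**Step 4. Variance of the quadratic term.** After centering, the last term of (8) is
$$\Phi_2\big(\Pi\zeta^{10},(2I-\Pi)\zeta^{11}\big)+\Phi_2\big(\Pi\zeta^{10},(2I-\Pi)\bar y\big)+\Phi_2\big(\Pi\bar y,(2I-\Pi)\zeta^{11}\big).$$

Applying (20) twice, the first part has variance $\lesssim\sum_{\iota\in\mathcal I}\sum_{\iota'}\Phi_2(f_\iota,f_{\iota'})^2$. For $\iota'\in\mathcal I$, symmetry allows us to keep only the pairs with $\nu_{\iota'}\le\nu_\iota$. By (21), they contribute $\lesssim\sum_{\mathcal I}\nu_\iota^4$. By Step 3, the indices $\iota'\notin\mathcal I$ contribute $\lesssim\nu^2\sum_{\mathcal I}\nu_\iota^2$. Separating the frequencies $|k|\le\tau^{-1/2}$, the total is
$$\lesssim K^d\nu^4+\tau^{-d/2-2}n^{-2}.$$
The last term is at most $T^{-2}\le1/n$ if $d\le4$. It is at most $K^dn^{-2}\le\delta^2$ if $d>4$.

For the other two parts, Lemma 5.1 gives the deterministic bounds $[\bar y]_{0,4}\lesssim\tau^{1/2}$ and $|y|_{1,4}\lesssim\tau^{-1}$. By (20) and (21), noise of the first two types contributes $\lesssim[\bar y]^2_{0,4}/(n\tau)\lesssim1/n$.

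For the third type, split $\bar y=y+(0,0,e)$. The part $y$ contributes $\lesssim(\Delta/n)|y|_{1,4}^2\lesssim1/n$. Since one argument of $\Phi_2$ always lies in the range of $\Pi$, the part $e$ contributes
$$\lesssim\nu^2\|e\|_{1,4}^2\le\nu^4+\|e\|_{1,4}^4\lesssim\delta^2+Z^8\mathfrak r^2 .$$

The conditional mean squared error is thus $\lesssim Z^8(n^{-1}+\delta^2)$. Taking expectations completes the proof. ∎

### 5.5. Proof of Theorem 3.2

The Gaussian submodel $b=0$ gives the lower bound $1/n$. If $n\Delta^{2\alpha}<1$, then $\delta\le(\Delta/n)^{\alpha/(2\alpha+1)}\le n^{-1/2}$, and the proof is complete. Assume from now on that $n\Delta^{2\alpha}\ge1$.

**Step 1. The alternatives.** Choose a smooth divergence-free field $\psi_0$, compactly supported in $(0,1)^d$, such that $\psi=\nabla^2\psi_0$ satisfies
$$\int\nabla\psi_i\cdot\nabla\psi_j=\mathbf 1_{i=j}.$$
To construct it, take a nonzero divergence-free field supported in a small ball, which exists because $d\ge2$. Add its images under all signed permutation matrices, translated to disjoint balls, and normalize.

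For a small constant $c_0\in(0,1)$, put
$$\ell=\big\lceil\delta^{-1/(2\alpha)}\big\rceil^{-1},\qquad\eta=c_0\ell^\alpha,\qquad\varepsilon=\eta\ell/\tau,\qquad\theta_0=\theta_+,\qquad\theta_1=\theta_0(1-\eta^2).$$
Then $\ell^{4\alpha+2}\le\Delta/n\le\Delta^{2\alpha+1}$. So $\ell\le\tau$ and $\eta^2\le\varepsilon\le\eta$.

For a real vector $u$ indexed by $c\in\{0,\dots,\ell^{-1}-1\}^d$, define the periodic fields
$$\Psi_u(x)=\eta\ell\sum_cu_c\,\psi(x/\ell-c),\qquad b_u=-\theta_0\nabla^2\Psi_u .$$
For every sign vector $\omega$, we have $\|b_\omega\|_{C^\beta}\lesssim c_0$. So $(\theta_1,b_\omega)\in\mathcal P$ if $c_0$ is small. Its invariant density is $1$, because $\operatorname{div}b_\omega=0$.

Let $\mathbb P_\omega$ be the law of the data under $(\theta_1,b_\omega)$, and let $\mathbb Q$ be the uniform mixture of these laws. Let $\mathbb P_0$ be the law under $(\theta_0,0)$, with transition density $p_0(x,y)=g_{\theta_0\Delta}(y-x)$.

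**Lemma 5.3.** *The transition density under $\mathbb P_\omega$ is $p_0(1+s_\omega)+r_\omega$. The map $u\mapsto s_u$ is linear, and all kernels are invariant under joint integer shifts of $x$ and $y$. With $\|u\|_x^2=\int s_u(x,y)^2p_0(x,y)\,dy$,*
$$\sup_x\|u\|_x^2\lesssim\varepsilon^2|u|^2,\qquad\int_{\mathbb T}\|u\|_x^2\,dx\lesssim\varepsilon^2\ell^d|u|^2,\qquad\int_{\mathbb T}\int_{\mathbb R^d}\frac{r_\omega^2}{p_0}\,dy\,dx\lesssim\eta^2\varepsilon^2 .$$

**Step 2. Reduction to posterior means.** Work under the joint law of $\omega$ and the data. Put $\bar\omega_k=\mathbb E[\omega\mid X_0,\dots,X_{k\Delta}]$. Then $\bar\omega_0=0$, and we set $\bar\omega_k=0$ for $k<0$.

By linearity, the predictive density of $X_{(k+1)\Delta}$ is $p_0(1+s_{\bar\omega_k})$ plus the posterior mean of $r_\omega$. Given $\omega$, the point $X_{k\Delta}$ is uniform on $\mathbb T$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and Jensen's inequality give

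$$\mathrm{KL}(\mathbb Q,\mathbb P_0)\lesssim\sum_{k<n}\mathbb E\|\bar\omega_k\|^2_{X_{k\Delta}}+n\eta^2\varepsilon^2. \tag{22}$$

In the same way, $\mathrm{KL}(\mathbb P_\omega,\mathbb P_0)\lesssim n\varepsilon^2$. This also bounds the mutual information between $\omega$ and the data. Relative entropy with respect to a product measure is superadditive. Pinsker's inequality in each coordinate therefore gives $\mathbb E|\bar\omega_n|^2\lesssim n\varepsilon^2$. Since $(\bar\omega_k)$ is a martingale, for every $j\ge1$,

$$\sum_{k\le n}\mathbb E|\bar\omega_k-\bar\omega_{k-j}|^2\lesssim jn\varepsilon^2. \tag{23}$$

**Step 3. Decoupling the posterior from the position.** Write
$$\bar\omega_k=(\bar\omega_k-\bar\omega_{k-1})+\sum_{j\in\{1,2,4,\dots\},\ j\le n}(\bar\omega_{k-j}-\bar\omega_{k-2j}).$$
For the first term, use the first bound of Lemma 5.3. For the term of index $j$, condition on $\omega$ and on the data up to time $(k-j)\Delta$. The conditional density of $X_{k\Delta}$ on $\mathbb T$ is $\lesssim1+(j\Delta)^{-d/2}$, so the second bound applies. Minkowski's inequality and (23) give
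$$\Big(\sum_{k<n}\mathbb E\|\bar\omega_k\|^2_{X_{k\Delta}}\Big)^{1/2}\lesssim\varepsilon^2\sqrt n\,\Big(1+\ell^{d/2}\sum_j\big(j^{1/2}+\tau^{-d/2}j^{1/2-d/4}\big)\Big)\lesssim\varepsilon^2\sqrt n\,\big(1+\sqrt{n\ell^d}\big).$$
The last step uses $\ell\le\tau$ when $d\ge3$. When $d=2$, it uses $\tau^{-1}\log(2n)\lesssim\sqrt n$, which holds because $T\ge\sqrt n$.

By (22) and the choice of $\ell$,
$$\mathrm{KL}(\mathbb Q,\mathbb P_0)\lesssim n\eta^2\varepsilon^2+n^2\varepsilon^4\ell^d=c_0^4\Big(\frac{n\ell^{4\alpha+2}}\Delta+\frac{n^2\ell^{4\alpha+4+d}}{\Delta^2}\Big)\le2c_0^4 .$$
For small $c_0$, the total variation distance between $\mathbb Q$ and $\mathbb P_0$ is at most $1/2$. Le Cam's testing bound then gives $\mathcal R\gtrsim(\theta_0-\theta_1)^2\asymp\ell^{4\alpha}\asymp\delta^2$. ∎

### 5.6. Proof of Lemma 5.3

All operators now act on functions on $\mathbb R^d$. Put $\theta'=3\theta_0/2$, $P_t^0=e^{t\theta_0\nabla^2}$ and
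$$P^1_t=\int_0^tP^0_{t'}\,(b_u\cdot\nabla)\,P^0_{t-t'}\,dt' .$$

**Step 1. The linear term.** The product of the two Gaussian kernels in $P_t^1$ equals $g_{\theta_0t}(y-x)$ times a Brownian bridge density. Also $\int b_u(x'+w)\cdot w\;g_{t'}(w)\,dw=0$ for all $x'$ and $t'$, because $\operatorname{div}b_u=0$. Hence $P_t^1$ has kernel

$$g_{\theta_0t}(y-x)\ \frac{y-x}{2\theta_0}\cdot\int_0^1\big(P^0_{t\varrho(1-\varrho)}b_u\big)\big(x+\varrho(y-x)\big)\,d\varrho. \tag{24}$$

Define $p_0s_u$ to be this kernel at $t=\Delta$.

The field $b_u$ is the bi-Laplacian of $-\theta_0\eta\ell^3\sum_cu_c\psi_0(x/\ell-c)$. Therefore
$$\|P^0_tb_u\|_\infty+\ell^{-d/2}\|P^0_tb_u\|_2\lesssim\frac\eta\ell\min(1,\ell^4/t^2)\,|u| .$$
For the supremum norm, $|u|$ may be replaced by $|u|_\infty$. For $t\asymp\Delta$,
$$\int_0^1\min\Big(1,\frac{\ell^4}{t^2\varrho^2(1-\varrho)^2}\Big)d\varrho\lesssim\frac{\ell^2}\Delta .$$
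Minkowski's inequality in (24) gives the first two bounds of the lemma. For $u=\omega$ and $t=\Delta/2$, it also shows that the kernel of $P^1_t$ is $O(\varepsilon g_{\theta't})$.

**Step 2. A weighted resolvent expansion.** Fix $\omega$, and write $b=b_\omega$, $\Psi=\Psi_\omega$ and $t=\Delta/2$. The generator is
$$L=\theta_0\nabla^2+V_1+V_2,\qquad V_1=b\cdot\nabla,\qquad V_2=-\theta_0\eta^2\nabla^2 .$$
For $\mu\in\mathbb R^d$ and $z$ in the sector, put
$$\zeta=\theta'|\mu|^2+z/t,\qquad M^2=|\mu|^2+|z|/t,\qquad\|f\|_{(s)}=\big\|(M^2-\nabla^2)^{s/2}(e^{-\mu\cdot x}f)\big\|_{L^2(\mathbb R^d)},$$
for any integer $s$. Derivatives map $(s)$ to $(s-1)$ with norm $\lesssim1$, and $\|f\|_{(s-1)}\le M^{-1}\|f\|_{(s)}$.

After conjugation by the weight, $\zeta-\theta_0\nabla^2$ has symbol
$$z/t+\theta_0\big(|\mu|^2/2+|k|^2-2i\mu\cdot k\big).$$
The bracket has argument at most $\arctan\sqrt2<60^\circ$ in absolute value. So the symbol has modulus $\asymp M^2+|k|^2$. Hence $G_0=(\zeta-\theta_0\nabla^2)^{-1}$ maps $(s)$ to $(s+2)$ with norm $\lesssim1$.

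With summation over repeated indices, $V_1f=\theta_0\partial_i\big((\partial_j\Psi_i-\partial_i\Psi_j)\partial_jf\big)$. So $V_1$ and $V_2$ map $(1)$ to $(-1)$ with norms $O(\eta)$ and $O(\eta^2)$. For small $c_0$, the Neumann series gives, as operators on $(0)$,

$$(\zeta-L)^{-1}=G_0+G_0V_1G_0+G_0(V_1G_0V_1+V_2)G_0+O(\eta^3M^{-2}). \tag{25}$$

The two parts of the third term nearly cancel. Since $\operatorname{div}\Psi=0$,
$$(\zeta-\theta_0\nabla^2)(\Psi\cdot\nabla f)=V_1f+Hf,\qquad Hf=\zeta\,\Psi\cdot\nabla f-2\theta_0\partial_i(\Psi_j\partial_i\partial_jf)+\theta_0\partial_j(\Psi_j\nabla^2f).$$
The operator $H$ maps $(2)$ to $(-1)$ with norm $O(\eta\ell)$. Substituting $G_0V_1=\Psi\cdot\nabla-G_0H$ gives
$$(V_1G_0V_1+V_2)f=\partial_i\big((b_i\Psi_j-\theta_0\eta^2\mathbf 1_{i=j})\partial_jf\big)-V_1G_0Hf .$$

The function $b_i\Psi_j$ does not depend on the signs $\omega_c$. It is $\ell$-periodic, with mean $\theta_0\eta^2\mathbf 1_{i=j}$. Hence $b_i\Psi_j-\theta_0\eta^2\mathbf 1_{i=j}=\operatorname{div}F^{ij}$ for a field with $\|F^{ij}\|_\infty\lesssim\eta^2\ell$. Multiplication by $\operatorname{div}F^{ij}$ is the operator $\partial_k\circ F^{ij}_k-F^{ij}_k\circ\partial_k$.

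In each resulting term, the two outer factors $G_0$ absorb three derivatives and leave a factor $M^{-1}$. The operator $G_0V_1G_0HG_0$ also has norm $O(\eta^2\ell/M)$ on $(0)$. So the third term of (25) is $O(\eta^2\ell/M)$.

Integrate (25) against $e^{\zeta t}d\zeta$, using $M^2\ge1/t$. The operator $E_t=P_t-P_t^0-P_t^1$ then satisfies

$$\|E_t\|_{(0)\to(0)}\lesssim(\eta^3+\eta^2\ell/\tau)\,e^{\theta'|\mu|^2t}\lesssim\eta\varepsilon\,e^{\theta'|\mu|^2t}. \tag{26}$$

**Step 3. From operators to kernels.** For a kernel $F$ invariant under joint integer shifts, put
$$\|F\|_{\mu}^2=\int_{[0,1)^d}\int_{\mathbb R^d}F(x,y)^2e^{2\mu\cdot(y-x)}\,dy\,dx .$$
By periodicity, the domains of $x$ and $y$ may be exchanged. So composing $F$ on either side with a periodic operator multiplies this norm by at most the operator norm on $(0)$.

The kernel of $P_t$ is $O(g_{\theta't})$. This follows from the Duhamel series in the bounded drift, using $|\nabla g_{\theta_1t'}|\lesssim t'^{-1/2}g_{\theta't'}$. Any kernel bounded by $g_{\theta't}$ has operator norm at most $e^{\theta'|\mu|^2t}$ on $(0)$, and norm $\|\cdot\|_\mu\lesssim\tau^{-d/2}e^{\theta'|\mu|^2t}$.

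Since $P^1_{2t}=P^0_tP^1_t+P^1_tP^0_t$, the remainder $r_\omega$ is the kernel of
$$E_{2t}=P_tE_t+E_t(P^0_t+P^1_t)+P^1_tP^1_t .$$
By (26), Step 1 and $\varepsilon\le\eta$,
$$\|r_\omega\|_\mu^2\lesssim\eta^2\varepsilon^2\,\tau^{-d}e^{3\theta_0\Delta|\mu|^2}.$$

Average this inequality over $\mu$ with density proportional to $e^{-4\theta_0\Delta|\mu|^2}$. On the right, the exponential has mean $2^d$. On the left, the weight becomes $e^{|y-x|^2/(4\theta_0\Delta)}\asymp\tau^{-d}/p_0(x,y)$. This gives the third bound. ∎

### 5.7. Proof of Corollary 3.3

Part (i) follows from Theorem 3.2, together with Proposition 1 when $n\Delta^{2\alpha}<1$ and Theorem 3.1 otherwise.

If $\rho=0$, then $d\le4\beta$ and $\delta^2\le1/n$, so (ii) follows from (i).

If $\rho>0$, put $c=8\alpha/(4\alpha+4+d_*)<1$. Then
$$n\delta^2=\big(n\Delta^{1/\rho}\big)^{1-c}.$$
In particular $\delta^2\le n^{-1}+\Delta^{1/\rho}$. The upper bounds in (ii) and (iii) follow from (i) when $d\le4\alpha$. When $d>4\alpha$, we have $1/\rho=2\alpha$, and they follow from Proposition 1.

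Conversely, Theorem 3.2 gives $n\mathcal R\gtrsim(n\Delta^{1/\rho})^{1-c}$, which proves necessity in (ii). For (iii), take $n=\lceil M\Delta^{-1/\rho}\rceil$ and let $\Delta\to0$. A bound $\mathcal R\le C/n+o(\Delta^{1/\rho})$ would force $M^{1-c}\lesssim C$ for every $M$, which is impossible. ∎
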